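# Slow Convergence of Monte Carlo Optimistic Policy Iteration: A Doubly Exponential Lower Bound under Uniform Action Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oliviers and Vinnicombe proved that initial-visit Monte Carlo optimistic policy iteration (MC-O-PI) converges almost surely when each episode begins with a uniformly random action, even if start states are sampled unevenly. We show that this guarantee cannot be made efficient. For every discount factor above $1/2$, we construct an MDP with $n$ states and two actions, and an adaptive choice of start states, for which the greedy policy stays suboptimal by a constant for $\exp(2^{\Omega(n/\log n)})$ episodes. The estimate starts at zero, the learning rates may be any standard polynomial schedule with a polynomial offset, and every state-action pair always has start probability at least $n^{-6}$. The delay is caused by noise, since the mean-field dynamics converge quickly. It also disappears under fully uniform sampling, and for discount factors below $1/2$.

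**Keywords:** reinforcement learning, optimistic policy iteration, Monte Carlo control, lower bounds, metastability

## 1 Introduction

MC-O-PI simulates an episode with its current greedy policy, moves an action-value estimate towards the observed return, and immediately recomputes the policy. Whether this finds an optimal policy depends on how episodes are started.

Convergence is known when all state-action pairs are sampled uniformly (Tsitsiklis, 2002; Liu, 2021), for feedforward MDPs (Wang et al., 2022), and for discount factors $\gamma<1/2$ (Delattre and Fournier, 2025). Uneven updates can destroy it (Bertsekas and Tsitsiklis, 1996, Example 5.12; Chen, 2026; Oliviers and Vinnicombe, 2026b). The work closest to ours is that of Oliviers and Vinnicombe (2026a), who show that uniformity over the actions of each state is enough. Their mean-field dynamics only ever improve the policy, and they bound from below the probability that noise permits a complete run of improvements. That bound has the form $p_0^{|\mathcal P|}$, where $\mathcal P$ is the set of deterministic policies. It is therefore doubly exponentially small in the number of states.

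This paper shows that a doubly exponential dependence is unavoidable. Theorem 2 gives instances that satisfy their hypotheses, and on which a fixed accuracy takes $\exp(2^{\Omega(n/\log n)})$ episodes. Evaluating all $2^n$ policies one by one would be far quicker. We know of no earlier superpolynomial lower bound in this setting for learning rates $k^{-\omega}$ with $\omega<1$. The familiar lower bounds for Q-learning with linear rates (Even-Dar and Mansour, 2003) and for softmax policy gradient (Li et al., 2023) become superpolynomial only as the horizon grows. Ours holds for each fixed $\gamma>1/2$, where exact policy iteration is strongly polynomial (Ye, 2011).

The MDP has four parts.

- An *engine* keeps many states with tiny rewards close to a tie, so that noise can worsen their actions on demand. It repairs itself and survives for exponentially many steps.
- An *amplifier* turns the engine's tiny changes of value into changes of constant size.
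- A *counter* admits exponentially many improving switches, which allow the engine to be restarted exponentially often. The amplifier reverses the counter before it runs out.
- A *starter* brings the other parts into position from the zero estimate.

The algorithm escapes only if exponentially many restarts fail, or if noise of comparable improbability occurs. The counter adapts the chain of Melekopoglou and Condon (1994). Repair by redundancy and by nested time scales is in the spirit of von Neumann (1956) and Gács (1986).

Section 2 defines the algorithm. Section 3 treats the mean field and then proves the lower bound. Section 4 examines which of its hypotheses are needed. Throughout, $\|\cdot\|$ is the supremum norm, inequalities between functions are pointwise, and $x_+=\max\{x,0\}$.

## 2 Preliminaries

### 2.1 Finite Markov decision processes

We consider finite MDPs with discount factor $\gamma\in(0,1)$ and rewards in $[-1,1]$. Episodes may terminate, and the terminal state is not counted. A policy $\pi$ has state values $v_\pi$ and action values $q_\pi$. The optimal values are $v_*$ and $q_*$.

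We use two classical facts. If $q_\pi(s,\pi'(s))\ge v_\pi(s)$ for all $s$, then $q_{\pi'}\ge q_\pi$. A policy that is greedy for its own action values is optimal.

### 2.2 Monte Carlo optimistic policy iteration

Set $q_0=0$. At step $k$, the algorithm picks a policy $\pi_k$ that is greedy for $q_k$. Let $\mathcal F_k$ be the history up to and including this choice. A start state $s_k$ is drawn from an $\mathcal F_k$-measurable distribution $\sigma_k$, and the first action $a_k$ is drawn uniformly. We write $\sigma_k(s,a)=\sigma_k(s)/|\mathcal A(s)|$. The episode then follows $\pi_k$ and yields a discounted return $\tilde q_k$. Only the initial pair is updated:

$$q_{k+1}(s_k,a_k)=q_k(s_k,a_k)+\alpha_k\big(\tilde q_k-q_k(s_k,a_k)\big).$$

Returns and estimates are bounded by $1/(1-\gamma)$ in absolute value.

**Assumption A (Learning rates).** The rates are positive and deterministic, with $\sum_k\alpha_k^2\le1$ and $0\le 1/\alpha_{k+1}-1/\alpha_k\le1$.

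This covers $\alpha_k=(k+k_0)^{-\omega}$ for $\omega\in(1/2,1]$ and large $k_0$. It implies

$$\alpha_k\le(k+1)^{-1/2},\qquad 1\le\alpha_k/\alpha_{k+1}\le1+\alpha_k. \tag{1}$$

It also gives $\sum_k\alpha_k=\infty$ and $\alpha_{k+i}\ge\alpha_k/2$ for $i\le1/\alpha_k$. Suppose in addition that $\sigma_k(s,a)\ge\sigma_{\min}>0$ and that ties are broken uniformly and independently across states. Then the main theorem of Oliviers and Vinnicombe (2026a) gives $q_k\to q_*$ almost surely. Our proofs do not use that theorem, and they allow any tie-breaking.

## 3 Results

### 3.1 Mean-field solutions converge quickly

Averaging out the noise gives the recursion $q_{k+1}=q_k+\alpha_k\sigma_k(q_{\pi_k}-q_k)$.

**Proposition 1.** Let $\sigma_k(s,a)\ge\sigma_{\min}$ and $\varepsilon\in(0,1)$. Every mean-field solution satisfies $\|v_*-v_{\pi_k}\|\le\varepsilon$ once $\sigma_{\min}\sum_{i<k}\alpha_i$ exceeds a constant that depends only on $\gamma$ and $\varepsilon$.

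*Proof.* All actions in a state move at the same rate, so an action can displace the greedy one only if its value under $\pi_k$ is at least as large. Hence $q_{\pi_k}$ is nondecreasing, as observed by Oliviers and Vinnicombe (2026a).

Let $d=(1-\gamma)\varepsilon/4$, and take $k<k'$ with $\exp(-\sigma_{\min}\sum_{k\le i<k'}\alpha_i)\le(1-\gamma)d/2$. Unrolling the recursion gives $q_{\pi_k}-d\le q_{k'}\le q_{\pi_{k'}}+d$. Therefore

$$v_{\pi_{k'}}(s)\ge\max_aq_{k'}(s,a)-d\ge\max_aq_{\pi_k}(s,a)-2d.$$

It follows that $\|v_*-v_{\pi_{k'}}\|\le\gamma\|v_*-v_{\pi_k}\|+2d$. A constant number of repetitions proves the claim. ∎

### 3.2 Initial-visit MC-O-PI can need doubly exponentially many episodes

**Theorem 2.** For every $\gamma\in(1/2,1)$ there are $c,\varepsilon>0$ such that, for all large $n$, some MDP with $n$ states and two actions per state has the following property. For all learning rates that satisfy Assumption A and $\alpha_0\le n^{-10}$, there is a rule for choosing start states, with $\sigma_k(s,a)\ge n^{-6}$ always, under which

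$$\|v_*-v_{\pi_k}\|\ge\varepsilon\quad\text{and}\quad\|q_k-q_*\|\ge\varepsilon\qquad\text{for all }\ n^5\le k\le\exp\big(2^{cn/\log n}\big)$$

with probability at least $1-e^{-cn}$.

The construction has a size parameter $N$ and a fixed sampling weight $p\in(0,1)$. All constants depend only on $\gamma$ and $p$, and $N$ is assumed large.

#### 3.2.1 Construction of the MDP

Define

$$w=\min\Big\{\frac{\gamma-1/2}{4},\frac1{20}\Big\},\qquad\lambda=\frac12+w,\qquad\rho=\frac{\lambda+w}{\lambda}>1.$$

Choose an integer $R$ with $4\lambda^{R-1}\le w$. A small constant $\eta_S\le1/2$ will be fixed in Section 3.2.3. Put

$$m=\Big\lfloor\frac N{10\ln N}\Big\rfloor,\qquad M=\Big\lfloor\frac m2\log_4\rho\Big\rfloor,$$

$$\eta_*=\frac{w\eta_S}{100},\qquad\eta_E=\rho^{-m-1}\eta_*,\qquad\eta_G=4^{-M-1}\eta_*,\qquad W=\frac{10\eta_E}{w\eta_G}.$$

Since $\eta_E/\eta_G\le4\rho^{-m/2}$, we have $W\le w$.

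The actions are $b=\pm1$. States are grouped into *layers*. Each layer $X$ has two disjoint subsets $X^+$ and $X^-$, called *ports*, and a reward parameter $c_X$. States are either *active* or *passive*.

In an active state of $X$, action $b$ earns $bc_X$ plus an independent fair coin with values $\pm1/2$. We say that $X$ *reads* $X'$ with weight $W'$ if, with probability $W'/\gamma$, action $b$ leads to a uniform state in port $b$ of $X'$. With the remaining probability the episode ends. In a passive state of $X$, both actions behave as the fair mixture of these two actions.

The table lists the layers and assigns each a *unit* $\eta_X$. States are active unless marked passive. We set $A_0=E_0$, $C_0=A_{m+1}$, $f_0=1$, and $f_j=1/10$ for $j\ne0$.

| Layer | States | $\eta_X$ | $c_X/\eta_X$ | Reads (weight) |
|---|---|---|---|---|
| Starter $S_j$, $j\in\mathbb Z_R$ | $N$ per port | $\eta_S$ | $1-\lambda$ | $S_{j-1}$ ($\lambda$) |
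| Engine $E_j$, $j\in\mathbb Z_R$ | $N$ per port | $\eta_E$ | $1-\lambda$ | $E_{j-1}$ ($\lambda$), $G$ ($f_jW$), $S_0$ ($f_jw$) |
| Amplifier $A_j$, $1\le j\le m$ | one per port | $\rho^j\eta_E$ | $1-\lambda$ | $A_{j-1}$ ($\lambda+w$), $S_0$ ($w$) |
| Amplifier $A_{m+1}$ | the *latch* in port $+$, a passive state in port $-$, the *witness* in neither | $\eta_*$ | $1-\lambda$ | $A_m$ ($\lambda+w$), $S_0$ ($w$) |
| Counter $C_i$, $1\le i\le M$ | one in port $+$, a passive state in port $-$ | $4^{-i}\eta_*$ | $0$ | $C_{i-1}$ ($1/2$), $S_0$ ($w$) |
| Gate $G$ | one per port | $\eta_G$ | $0$ | $C_M$ ($1/2$), $S_0$ ($w$) |

The weights in each row sum to at most $\lambda+2w<\gamma$, so this defines an MDP. It has at most $5RN$ states. We identify a one-state port with its state, and write $C_i$ also for the active state of that layer.

Fix a policy $\pi$. The half-gap $g_X=\frac12(q_\pi(s,+)-q_\pi(s,-))$ is the same for all active $s\in X$. Count $\pi(s)$ as $0$ in passive states. Then $v_\pi(s)-\pi(s)g_X$ is constant on $X$. With

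$$e_X=\tfrac12\big(\text{mean of }\pi\text{ on }X^+-\text{mean of }\pi\text{ on }X^-\big),$$

the Bellman equation gives

$$g_X=c_X+\sum_{X'}(\text{weight with which }X\text{ reads }X')\;e_{X'}\,g_{X'}. \tag{2}$$

Call $h_X=g_X/\eta_X$ the *drift* of $X$, and $o_X=e_Xh_X$ its *output*. The layer *signals* $r\in\{\pm1\}$ if $r\,o_X\ge1-w$. A layer without passive states is *closed* if all its states play the same action, in which case its output is zero.

For a layer $X$ with predecessor $X'$ in the starter, engine or amplifier, (2) often reduces to

$$h_X=1-\lambda+\lambda\,o_{X'}. \tag{3}$$

This always holds in the starter. It holds in the amplifier when $S_0$ is closed, and in the engine when $S_0$ and $G$ are closed. Under (3),

$$X'\text{ signals }+\ \Longrightarrow\ h_X\ge1-w,\qquad\quad X'\text{ signals }-\ \Longrightarrow\ h_X\le-w. \tag{4}$$

When $S_0$ is closed, writing $C_{M+1}=G$, we also have

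$$h_{C_i}=\pi(\text{latch})\,\pi(C_1)\cdots\pi(C_{i-1})\,h_{A_{m+1}}\qquad(1\le i\le M+1). \tag{5}$$

We call the starter and the engine *rings*, and their states *members*. A ring is *isolated* when it obeys (3). A *pattern* assigns an action to each member. In the *straight* pattern, every member of port $b$ plays $b$. The pattern *crossed at $j$* reverses these actions in layer $j$ only. The next lemma is proved in the appendix.

**Lemma 3 (Drifts).**

(a) In an isolated ring, $|h_X|\le1$. If all but $wN/5$ members follow the straight pattern, every layer signals $+$. If all but $wN/5$ follow the pattern crossed at $j$, layer $j$ signals $-$. If all but $wN$ play the same action, every drift is at least $w$.

(b) If $S_0$ is closed, all drifts are $O(1)$. If also $h_{A_{m+1}}<w$, then $A_m^+$ plays $-$ and $h_{A_m}\ge w$.

(c) If $S_0$ is closed and $o_G\le-w$, then $h_{E_0}\le-w$, and $h_{E_j}\le-w$ whenever $E_{j-1}$ is closed.

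(d) Every layer $X$ outside the starter has $|g_X|\le300\eta_*$. Order these layers as $C_1,\dots,C_M,G,E_0,\dots,E_{R-1},A_1,\dots,A_{m+1}$. If $S_0$ signals $r$, and all layers before $X$ other than $C_1,\dots,C_M$ are closed, then $rg_X\ge\eta_*$.

#### 3.2.2 Gap variables and pushes

At each step our rule *selects* a state and uses

$$\sigma_k=p\,\mathbf 1_{\{\text{selected state}\}}+(1-p)\,\bar\sigma. \tag{6}$$

Here $\bar\sigma$ is a fixed distribution with $\bar\sigma(s)\le N^{-6}$ for every active $s$. To *idle* is to select a passive state.

For an active state $s$ with unit $\eta$, write $\nu=\eta^{-2}$ and define its *position*

$$y_k=\frac{q_k(s,+)-q_k(s,-)}{\eta\,\alpha_k}.$$

The sign of a nonzero position is the greedy action. We have $y_{k+1}=(\alpha_k/\alpha_{k+1})(y_k+\zeta_k)$, where

$$\zeta_k=\mathbf 1_{\{s_k=s\}}\,a_k\big(\tilde q_k-q_k(s,a_k)\big)/\eta.$$

If $h_k$ is the drift of $s$ under $\pi_k$, then $\mathbb E[\zeta_k\mid\mathcal F_k]=\sigma_k(s)(h_k-\alpha_ky_k/2)$. By (1),

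$$y_{k+1}-y_k=\sigma_k(s)h_k+\xi_k+O\big(\alpha_k(|y_k|+\sqrt\nu)\big), \tag{7}$$

where $\xi_k=\zeta_k-\mathbb E[\zeta_k\mid\mathcal F_k]$ satisfies

$$|\xi_k|=O(\sqrt\nu),\qquad\tfrac14\nu\sigma_k(s)\le\mathbb E[\xi_k^2\mid\mathcal F_k]=O(\nu\sigma_k(s)). \tag{8}$$

The lower bound comes from the coin in the first reward.

Call $s$ *regular* at step $k$ if $h_k=O(1)$, with the constant supplied by Lemma 3, and $\alpha_k(|y_k|+\sqrt\nu)\le N^{-7}$. The last term of (7) is then at most $N^{-6}$, and one step moves $y$ by $O(\sqrt\nu)$. Lemmas 4–6 concern regular states, and regularity is checked where they are applied. As usual, each estimate is applied to the process stopped when one of its hypotheses first fails.

To *push* $s$ up ($r=+1$) or down ($r=-1$) to a target $z$, we proceed as follows until $r(y-z)\ge0$: select $s$ if $rh_k\ge w$, and idle otherwise. Nothing is done if $s$ is already beyond the target. A push never selects a state against its drift.

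**Lemma 4 (Calm windows).** Fix $\Lambda\ge1$ and a window of at most $t'$ steps that begins at a stopping time. Outside an event of conditional probability $O(Nt'^3e^{-\Lambda})$, the window is *$\Lambda$-calm*. This means that for every subinterval, of length $t$, and every state that is regular on it and selected $u$ times, the following hold with

$$\operatorname{err}(t)=O(N^{-6}t+\Lambda\nu).$$

(i) The displacement satisfies $|\Delta y|\le O(u)+\operatorname{err}(t)$.

(ii) If $rh_k\ge w$ at every selection, then $r\,\Delta y\ge pwu/2-\operatorname{err}(t)$.

(iii) If the state is selected only in pushes, it never falls more than $\operatorname{err}(t)$ below the minimum of its initial position and its downward targets. The symmetric upper bound also holds.

The proof is in the appendix. By (ii), a push with the correct drift covers a distance $z$ in $O(z+\operatorname{err})$ selections.

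#### 3.2.3 Noise lets a ring produce either signal

Consider an isolated ring, so that $\nu\ge\eta_S^{-2}$. Let $\delta=w/(5(4R+9))$, and choose $\varepsilon_0>0$ with $2^{2R}(40\varepsilon_0/p)^\delta\le e^{-1}$. Put $D=\lceil\varepsilon_0^3\nu\rceil$. We now fix $\eta_S$ so small that one step always moves a member by less than $D/8$.

To *steer* a member to $\tau\in\{\pm1\}$, we select it until its position reaches or crosses $\tau D$, regardless of its drift. Steering *fails*, and is abandoned, if this has not happened after $D$ steps. A member with $|y|>2D$ is skipped.

A *block* consists of $R+2$ rounds of $\lceil N^3\nu\rceil$ steps. Each round begins by steering all members, in turn, to a pattern.

- Round $j\in\{0,\dots,R-1\}$ uses the pattern crossed at $j$. It then pushes each member of layer $j+1$ down to $D$.
- Round $R$ uses the straight pattern. It then pushes every member up to $-D$.
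- The last round uses a prescribed pattern $\tau$. The steps in its second half are *free*: any state outside the ring may be selected.

Unused steps are idle. A block has *sign* $+$ if $\tau$ is straight, and sign $-$ if $\tau$ is crossed at $0$. The ring is *ready* if all positions are $O(N\nu)$ and all but $\delta N$ satisfy $|y|\le3D/2$.

A member is *disturbed* in an interval if the running sum of its increments, over the steps at which it is not selected, reaches $D/8$ in absolute value.

**Lemma 5 (Ring).**

(a) In an interval of at most $N^4\nu$ steps that begins at a stopping time, more than $\delta N$ members are disturbed with conditional probability $O(e^{-N})$.

(b) Run consecutive blocks for $t$ steps from a ready configuration. With conditional probability $1-O(Nt^3e^{-N})$, all positions remain $O(N\nu)$, and throughout the free steps all but $wN/5$ members are within $D/2$ of $\tau D$. In particular, layer $0$ signals $r$ at the free steps of a block of sign $r$.

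*Proof.* (a) Fix a set of at least $\delta N$ members and a sign for each. Stop each signed running sum when it reaches $D/8$, and let $Z$ be their total. Only one state is updated per step, and it is an unselected member with probability $O(N^{-5})$. The increments of $Z$ therefore have size $O(\sqrt\nu)$, conditional mean $O(N^{-5})$ and conditional second moment $O(N^{-5}\nu)$.

Take $\vartheta=8(3R+1)/(\delta D)=O(1/\nu)$. Each step multiplies $\mathbb Ee^{\vartheta Z}$ by at most $1+O(N^{-5}/\nu)$, so $\mathbb Ee^{\vartheta Z}\le2$ at the end. All the chosen sums thus reach $D/8$ with probability at most $2e^{-(3R+1)N}$. A union bound over the at most $3^{2RN}$ choices proves (a).

(b) *Steering rarely fails.* Let $U$ be the signed distance to the target, initially in $[0,3D]$. Stop when $U\le0$, when $U\ge\ell:=D/\varepsilon_0$, or after $D$ steps. The non-martingale terms of (7) contribute at most $2D$. At stopping, $\mathbb EU\le5D$ and $U\ge-D$, so $\mathbb P(U\ge\ell)\le6\varepsilon_0$.

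The stopped martingale is bounded by $2\ell$ and gains variance at least $p\nu/4$ per step. The expected duration is therefore at most $16\ell^2/(p\nu)$. All $D$ steps are used with probability at most $16\ell^2/(p\nu D)\le32\varepsilon_0/p$.

Each steering thus fails with conditional probability at most $40\varepsilon_0/p$. By the choice of $\varepsilon_0$, more than $\delta N$ fail in one round with probability at most $e^{-N}$.

*Blocks repair the failures.* Call a member *unlucky* in a round if it is disturbed or its steering fails. We may assume that each round has at most $2\delta N$ unlucky members and that the window is $N$-calm.

Call a member *placed* in a round if it is steered and is not unlucky. From the end of its steering, it plays its assigned action, and it finishes the round within $3D/8$ of its target. Indeed, a push can only bring it back to that target from the side away from zero. It is therefore placed in the next round too, unless it is unlucky there.

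We claim, by induction over rounds, that all but $wN/5$ members are placed in every round and that every push is completed. In the first block, an unplaced member was either exceptional at the start or has been unlucky since.

For later blocks, consider a member that was never unlucky in the preceding block. If a push selected it, it finished that round within $3D/8$ of $\pm D$ and was placed in the next. As long as it is neither steered nor pushed, it keeps its sign and has $|y|>D$. It is then pushed in the downward round for its layer if it is positive, and in round $R$ if it is negative. So it was placed by the end of that block.

Hence at most $\delta N+4(R+2)\delta N=wN/5$ members are unplaced in any round. By Lemma 3(a) and (4), all pushes in that round have the correct drift.

Finally, each member is steered for $O(D)$ steps per block, and is pushed once down to $D$ and once up to $-D$. By Lemma 4(i) and (iii), its position remains $O(N\nu)$, with a constant that does not grow from block to block. The pushes of a round then take $O(N^2\nu)$ steps and are completed. This closes the induction. ∎

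#### 3.2.4 The amplifier carries the signal to the latch

Assume that $S_0$ and $G$ are closed. Write $\nu_E=\eta_E^{-2}$, and let $t_0$ be the length of an engine block. Put

$$t_j=N^jt_0,\qquad D_j=t_j/N^2,\qquad H=t_{m+1}.$$

Then

$$N^{m+4}\nu_E\le H\le e^{N/10+o(N)}, \tag{9}$$

and every state has $\nu\le\nu_E$.

Each active amplifier state has a *centre*. It is $0$ in $A_1,\dots,A_m$, and is chosen later for the latch and the witness. The *excess* of a state in $A_j$ is $(|y-\text{centre}|-2D_j)_+$. Let $\Psi$ be the sum of the $2m+2$ excesses.

A level-$0$ block is an engine block. For $1\le j\le m+1$, a level-$j$ block of sign $r$ consists of $N$ level-$(j-1)$ blocks with signs $-,+,\dots,+$. Their free steps are used as follows.

- In the first, the two active states of $A_j$ take turns being pushed down to their targets.
- In the second, they take turns being pushed up to the same targets.
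- Those of the other $N-2$ are the free steps of the level-$j$ block.

For $j\le m$, the target of $A_j^\pm$ is $\pm rD_j$. For $j=m+1$, the targets are the centres and the sign is irrelevant. Since $(1-2/N)^{m+1}\ge1/2$, a constant fraction of every block is free.

**Lemma 6 (Amplifier).** Run $N^3$ level-$(m+1)$ blocks. If this window is $N$-calm and the conclusion of Lemma 5(b) holds for the engine, then $\Psi_{\rm end}\le(\Psi_{\rm start}-21NH)_+$.

*Proof.* Say that level $j$ *works* if $A_j$ signals $r$ at all free steps of each level-$j$ block of sign $r$. Level $0$ works by assumption.

Suppose that level $j-1$ works. By (4), the pushes at level $j$ have the correct drift, and each has $\Omega(t_{j-1})$ steps available. Moreover, $\operatorname{err}(t_j)=o(D_j)$ and $D_j=o(t_{j-1})$. By Lemma 4, each state of $A_j$ either reaches its target in the first two sub-blocks and stays within $o(D_j)$ of it, or moves $\Omega(t_{j-1})$ towards it. Over a level-$j$ block, its excess $x$ therefore obeys

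$$x_{\rm end}\le(x_{\rm start}-c_1t_{j-1})_+ \tag{10}$$

for a constant $c_1>0$. If $j\le m$ and both excesses are zero, both states reach their targets. Then $e_{A_j}=r$ and $h_{A_j}\ge1-w$ at the free steps, so level $j$ works. By induction, once levels $1,\dots,j$ have zero excess at the start of a top-level block, they work from then on and have zero excess at all later such times.

At the start of a top-level block with $\Psi>0$, take a state with positive excess at the lowest such level. By (10), its excess either falls by $c_1H/N$ during the block or is cleared for good. The second case occurs at most $2m+2$ times. By Lemma 4(iii), the other excesses grow by at most $N\operatorname{err}(H)=o(H/N)$ in total. Over $N^3$ blocks, $\Psi$ therefore ends at zero or falls by $\Omega(N^2H)$. ∎

#### 3.2.5 The counter restarts the engine

For an odd integer $\theta$ with $|\theta|<2^{M+1}$, define the odd integers

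$$F_1(\theta)=\theta,\qquad F_{i+1}(\theta)=|F_i(\theta)|-2^{M+1-i}\quad(1\le i<M).$$

We keep $C_i$ near position $HF_i(\theta)$. If the latch plays $\chi$, a *tick* replaces $\theta$ by $\theta+2\chi$. It then pushes, in order, each $C_i$ whose target has changed to its new target.

Up to and including the first $F_i$ that changes sign, the change in $F_i$ is $2\chi\prod_{l<i}\operatorname{sgn}F_l$. Later ones do not change. By (5), every push in a tick has the correct drift whenever $h_{A_{m+1}}\ge w$.

A sign changes exactly when the midpoint $\theta'=\theta+\chi$ is a multiple of $4$. Necessity follows from $F_i(\theta')\equiv\pm\theta'\pmod4$. Conversely, if $4\mid\theta'$ and $F_1,\dots,F_{M-1}$ are nonzero at $\theta'$, induction gives $|F_i(\theta')|<2^{M+2-i}$, so $F_M(\theta')=0$. Thus two consecutive ticks in one direction push every $C_i$ at least once and reverse $\prod_i\operatorname{sgn}F_i$.

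Put

$$L=2^{M-4},\qquad k_1=(N^9LH)^2.$$

A configuration at a time $k\ge k_1$ is *good*, for a given $\theta$ and $b\in\{\pm1\}$, if:

- all starter positions are at least $H/2$;
- all engine positions lie in $[-2H,2H]$;
- all positions in $A_1,\dots,A_m$ are at least $-H$;
- each $C_i$ is within $H/2$ of $HF_i(\theta)$, and both gate states are within $H/2$ of $bH$.

From a good configuration, a *period* runs through six stages.

1. If the latch has $|y|<H$, push it up to $H$. Let $\chi$ be its action afterwards.
2. Perform two ticks. Perform two more if needed to obtain $\chi\prod_i\operatorname{sgn}F_i(\theta)=-b$.
3. Push $G^-$ to $-bH$. Push the members of $E_0,\dots,E_{R-1}$, in order, down to $-H$. Push $G^+$ to $-bH$, and replace $b$ by $-b$.
4. Push all engine members up to $-H$. Push the states of $A_1,\dots,A_m$, in order, up to $H$. Push all starter members up to $H$.
5. For $z=H/2,H/4,\dots$, while $z\ge N^2\nu_E$, push all engine members up to $-z$. Then push them all up to $-D$, where $D$ is the engine's value.
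6. Run $N^3$ level-$(m+1)$ blocks.

Stages 1–3 are *interrupted* at every step with $h_{A_{m+1}}<w$, and $A_m^+$ is selected instead. The period is cut off after $2N^3H$ steps. It also ends at once if an engine member has $|y|>3H/2$ during stages 5–6. It is *successful* if $\Psi_{\rm end}\le(\Psi_{\rm start}-20NH)_+$.

**Lemma 7 (Period).** Start a period from a good configuration with $|\theta|\le2^M$ and all amplifier positions at most $12LNH$ in absolute value.

(a) If the period is $L$-calm, it ends in a good configuration, and no excess ever exceeds its initial value by more than $3H$. In particular, $\Psi$ grows by at most $NH$.

(b) The period fails to be $L$-calm with conditional probability at most $e^{-L/2}$.

(c) The period is $L$-calm but unsuccessful with conditional probability at most $e^{-N/2}$.

*Proof.* (a) By (9), the error term with $\Lambda=L$ is $o(H)$ over the whole period. Since $k\ge k_1$, the position condition for regularity holds whenever $|y|\le N^2LH/2$. This covers every position below, except possibly large positive ones in the starter.

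Starter members are only pushed up. Apply Lemma 4(ii) from the last time a member was at or above $H$, or from the start if there is no such time. It shows that the member stays above $H/2-o(H)$, and above $H-o(H)$ after its push in stage 4. So $S_0$ stays closed, and all drifts are $O(1)$.

By Lemma 3(b), every interruption selects $A_m^+$ at a position $y\le0$ with drift at least $w$. It can thus be counted as part of an upward push to $H$. This state starts at or above $-H$, so Lemma 4(ii) allows only $O(H)$ interruptions.

At all other steps of stages 1–3, $h_{A_{m+1}}\ge w$. Stage 1 therefore finishes, and the latch then keeps the sign $\chi$ through stage 4. The ticks have the correct drifts, and afterwards the gate has drift of sign $-b$. Once $G^-$ has moved, $e_G=b$ and $o_G\le-w$. Lemma 3(c) then allows the engine layers to be pushed down one after another. Moving $G^+$ closes the gate.

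In stage 4, every layer being pushed has drift $1-\lambda$, because its predecessor is closed. Altogether, stages 1–4 contain $O(N)$ pushes over distances $O(H)$, and take $O(NH)$ steps. They leave the counter and gate within $o(H)$ of their targets, and the engine within $o(H)$ of $-H$.

In stages 5–6, the starter, counter and gate are never selected. The stopping rule keeps the engine in $[-2H,2H]$. Amplifier states are selected only in pushes, with targets within $D_j$ of their centres. By Lemma 4, the final configuration is good, whether or not the engine has worked.

Over the whole period, all targets in $A_1,\dots,A_m$ lie in $[-H,H]$. Stage 1 moves the latch by at most $2H+o(H)$. The bound on the excesses follows from Lemma 4(iii), and $3(2m+2)\le N$.

(b) This follows from Lemma 4, (9) and $L=2^{\Omega(N/\log N)}$.

(c) Suppose that stages 5–6 are also $N$-calm. The pass at level $-z$ in stage 5 takes $O(Nz)$ steps, with error $o(z)$. All engine members remain negative, so their drifts remain $1-\lambda$.

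In the last pass, undisturbed members remain negative and finish within $D/2$ of $-D$. On the event of Lemma 5(a), Lemma 3(a) keeps all drifts at least $w$. This pass takes $O(N^3\nu_E)$ steps and leaves all positions $O(N\nu_E)$, so the engine is ready.

Lemmas 5(b) and 6 now apply, and neither cutoff is triggered. Together with (a), they show that the period is successful. By (9), the excluded events have total probability $O(N(N^3H)^3e^{-N})\le e^{-N/2}$. ∎

#### 3.2.6 The starter prepares the first period

Let $Y=3LNH$. Initially, the latch and the witness both have centre $-Y$.

**Lemma 8 (Start-up).** Let $\alpha_0\le N^{-10}$. With probability at least $1-e^{-N/3}$, a suitable selection rule takes $q_0=0$ to a good configuration with $\theta=b=1$ and $\Psi\le LNH$. The witness plays $-$ throughout, apart from the first $O(N^4)$ steps.

*Proof.* The final targets, in each state's own unit, are $HF_i(1)$ for $C_i$, $H$ for the gate and for $A_1,\dots,A_m$, $-H$ for the engine, and $-Y$ for the latch and witness. Until the starter is shut down, we measure these states in the common constant unit $\eta_*$. By Lemma 3(d), their drifts in this unit are $O(1)$. By (9), their final targets exceed $N^2$ in magnitude.

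*Holding the states.* Give each a temporary target $\pm N^2$, with the sign of its final target. The starter is always isolated, and it is ready at time $0$. A *sweep* visits the other active states in the order of Lemma 3(d). For each, it runs two starter blocks, of signs $-$ and $+$. Their free steps push the state down and then up to its target.

A sweep takes $O(N^4)$ steps, so its error term with $\Lambda=N$ is $O(N)$. Each push has $\Omega(N^3)$ steps available. By induction along the order, Lemma 3(d) supplies the correct drifts: a state that starts within $2N^2$ of its target ends within $O(N)$ of it, and the layers that must be closed are closed once visited. All positions are $O(N^2)$, so $\alpha_0\le N^{-10}$ ensures regularity.

Repeat sweeps until time $k_1$. Then move the targets outwards, by at most $N^2$ per sweep, until they reach their final values. This takes $O(N^2Y)\le k_1$ further steps. Regularity now follows from $k\ge k_1$.

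*Shutting down the starter.* Run one starter block whose prescribed pattern is all $+$. Then push each member up to $N^2\eta_S^{-2}$. By Lemma 5, all but $wN$ members play $+$ during this pass. By Lemma 3(a), it succeeds in $O(N^3)$ steps.

Next, push all members up to successively doubled levels, ending at $H$. The pass at level $z$ takes $O(Nz)$ steps with error $o(z)$, so every starter layer stays closed. These passes take $O(NH)$ steps in total.

Between its last push and the start of the doubling, each other state moves by $O(N)$ in the unit $\eta_*$. In its own unit this is $O(N\sqrt{\nu_E})=o(H)$. During the doubling it moves by $o(H)$, by Lemmas 3(b) and 4(i). The final configuration is therefore good, and $\Psi\le2H(2m+2)\le LNH$.

The procedure lasts at most $3k_1\le e^{N/5+o(N)}$ steps. The events excluded in Lemmas 4 and 5 have total probability $O(Nk_1^3e^{-N})\le e^{-N/3}$. ∎

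#### 3.2.7 Global lower bound for MC-O-PI

*Proof of Theorem 2.* Take $p=1/2$ and $N=\lfloor n/(5R)\rfloor$. Add passive states that terminate immediately until there are $n$ states. Let $\bar\sigma$ give mass $4n^{-6}$ to every state except one passive state, which receives the remainder. Then (6) gives $\sigma_k(s,a)\ge n^{-6}$.

Run the start-up, followed by periods grouped into *epochs* of $L$ periods. If the start-up fails, or a configuration required below is not reached, idle forever. The witness always has centre $-Y$. At the beginning of each epoch, set the centre of the latch to $-\operatorname{sgn}(\theta)Y$.

Call an epoch *normal* if all its periods are $L$-calm and at least half are successful. We show by induction that, while all epochs are normal, $|\theta|\le16L=2^M$ throughout, and $\Psi\le LNH$ at the end of each epoch.

*The excess remains bounded.* Changing the latch's centre adds at most $2Y$, so an epoch starts with $\Psi\le7LNH$. By Lemma 7(a), $\Psi\le8LNH$ throughout it. In particular, amplifier positions stay within $12LNH$ of zero.

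If $\Psi$ were positive at the end of every period, the successful periods would remove at least $10LNH$, which is impossible. So $\Psi$ vanishes at the end of some period, and it is at most $LNH$ at the end of the epoch.

*The counter never runs out.* An epoch changes $\theta$ by at most $8L$. In the first epoch, and in any epoch where the latch's centre changes, $|\theta|\le8L$ initially. Hence $|\theta|\le16L$ throughout.

In any other epoch, $\Psi\le2LNH$ throughout, so the latch stays at distance at least $H$ from zero on the side of its centre. All ticks then go in the direction opposite to the initial sign of $\theta$. Thus $|\theta|$ never exceeds the larger of its initial value and $8L$. This completes the induction and justifies each use of Lemma 7.

*Abnormal epochs are rare.* Given that all earlier epochs were normal, Lemma 7(b) and (c) bound the probability of an abnormal epoch by

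$$Le^{-L/2}+2^Le^{-NL/4}.$$

So the start-up succeeds and the first $\lceil e^{L/4}\rceil$ epochs are normal with probability at least $1-e^{-N/3}-e^{-L/8}$. For small enough $c$, this is at least $1-e^{-cn}$, and $L/4\ge2^{cn/\log n}$.

*The witness is wrong throughout.* Its excess is at most $LNH$ at the start of each epoch, and grows by at most $3LH$ within it. Since its centre is $-3LNH$, it keeps playing $-$. By Lemma 8, it does so from step $n^5$ onwards.

Under the policy that plays $+$ everywhere, (2) gives $g_X>0$ in every layer, so that policy is optimal. At the witness $s$,

$$q_*(s,+)-q_*(s,-)=2(1-\lambda)\eta_*.$$

Whenever $\pi_k(s)=-$, both $\|v_*-v_{\pi_k}\|$ and $\|q_k-q_*\|$ are therefore at least $\varepsilon:=(1-\lambda)\eta_*$, which depends only on $\gamma$. ∎

## 4 Discussion

### 4.1 A small fraction of adaptive starts is enough

Starting most episodes uniformly does not restore efficiency. The proof only needs $p$ to be a positive constant and $\bar\sigma\le N^{-6}$ on active states. Take $N=\lfloor n^{1/6}\rfloor$, pad the MDP to $n$ states, and let $\bar\sigma$ be uniform. The same argument then gives the following.

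**Corollary 9.** Fix $\gamma\in(1/2,1)$ and $p\in(0,1)$. There is an $\varepsilon>0$ such that, for large $n$, some two-action MDP with $n$ states has the following property. Under Assumption A with $\alpha_0\le n^{-2}$, there is a start-state rule that samples uniformly over all pairs with probability $1-p$ at every step, and for which, with probability tending to one,

$$\|v_*-v_{\pi_k}\|\ge\varepsilon\qquad\text{for all }\ n\le k\le\exp\big(2^{n^{1/7}}\big).$$

### 4.2 The discount threshold and the uneven sampling are both needed

Neither $\gamma<1/2$ nor $p=0$ can be allowed. This follows by tracking constants in the arguments of Delattre and Fournier (2025) and Tsitsiklis (2002), as done in the appendix.

**Proposition 10.** Fix $\gamma$, $\varepsilon>0$ and $\omega\in(1/2,1)$. Let $\alpha_k=(k+k_0)^{-\omega}$ with $k_0\ge1$, and let $\sigma_k(s,a)\ge\sigma_{\min}$. Suppose that $\gamma<1/2$, or that sampling is uniform over all pairs. Then, with probability at least $0.99$, $\|q_k-q_*\|\le\varepsilon$ for all $k$ beyond a bound polynomial in $k_0$ and $1/\sigma_{\min}$.

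For these learning rates, the worst-case number of episodes thus jumps from polynomial to doubly exponential as $\gamma$ crosses $1/2$.

### 4.3 Scope of the lower bound

Our start-state rule depends on the history and uses knowledge of the MDP. Theorem 2 therefore limits every guarantee based only on uniform actions and a floor on the start probabilities. It does not show that any particular practical sampler is slow, and it says nothing about start distributions fixed in advance. The MDP also contains exponentially small action gaps, although the error that persists has constant size.

## 5 Conclusion

Uniform action sampling makes the mean field of MC-O-PI improve monotonically and converge quickly. We showed that the stochastic algorithm can nevertheless keep a constant error for doubly exponentially many episodes. An efficient guarantee for $\gamma>1/2$ must therefore place further conditions on the start states or on the MDP.

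Three questions remain: (1) whether the factor $\log n$ in Theorem 2 can be removed, (2) what happens at $\gamma=1/2$, and (3) whether every non-adaptive sequence of start distributions admits a polynomial bound.

## Appendix

**Proof of Lemma 3.** (a) Equation (3) gives $\max|h|\le1-\lambda+\lambda\max|h|$, so $|h|\le1$. Under the straight pattern, all drifts equal $1$. Under the pattern crossed at $j$, each of the other $R-1$ layers multiplies $1-h$ by $\lambda$. Hence layer $j$ has drift at least $1-2\lambda^{R-1}\ge1-w/2$.

Changing $wN/5$ actions changes each $e$ by at most $w/5$. By (3), each output then changes by at most $w/(5(1-\lambda))\le w/2$. This proves both signalling claims. In the last case, $|e|\le w$, so $h\ge1-\lambda-\lambda w\ge w$.

(b) Let $Z=|h_{A_{m+1}}|$. By (5), the counter and gate have drifts of magnitude $Z$. Equation (2) gives $|h_{E_j}|\le1+O(Z)$, and (3) then gives $|h_{A_j}|\le1+O(\lambda^jZ)$. Taking $j=m+1$ shows that $Z\le2$. So all drifts are $O(1)$, and $h_{A_m}\ge1-2\lambda-o(1)\ge-0.2$.

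If $h_{A_{m+1}}<w$, then (3) gives $e_{A_m}h_{A_m}<-0.7$. As $e_{A_m}\in\{-1,0,1\}$, this forces $e_{A_m}=-1$ and $h_{A_m}>0.7$.

(c) Put $P=We_Gg_G+we_{S_0}g_{S_0}$, so that

$$g_{E_j}=(1-\lambda)\eta_E+\lambda e_{E_{j-1}}g_{E_{j-1}}+f_jP.$$

Suppose that $rP\ge10\eta_E$ for a sign $r$. Unrolling once around the ring gives

$$|g_{E_0}-P|\le\eta_E+\frac{\lambda|P|}{10(1-\lambda)}+\lambda^R|g_{E_0}|\le\frac{|P|+|g_{E_0}|}4.$$

Therefore

$$rg_{E_0}\ge\tfrac35|P|,\qquad\text{and}\qquad rg_{E_j}\ge\tfrac1{20}|P|\ \text{ if }E_{j-1}\text{ is closed}. \tag{11}$$

Under the hypotheses of (c), $P\le-W\eta_Gw=-10\eta_E$, and the claim follows.

(d) Let $Z=w\eta_S|o_{S_0}|\le100\eta_*$. Each layer outside the starter reads other such layers with total weight at most $\lambda+w\le0.6$. Hence $|g_X|\le2.5(Z+\eta_*)\le300\eta_*$.

If $S_0$ signals $r$, then $Z\ge95\eta_*$ and all these gaps are at most $3Z$ in magnitude. A counter or gate layer reads its predecessor with weight $1/2$, and that predecessor has $|e|=1/2$. So $rg_X\ge Z/4$. With the gate closed, $P=rZ$, and (11) covers the engine. An amplifier layer with closed predecessor has $rg_X\ge Z-\eta_*$. All these bounds exceed $\eta_*$. ∎

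**Proof of Lemma 4.** We use the inequality of Freedman (1975). If a martingale $Z$ starts at zero, has increments bounded by $B$, and has predictable quadratic variation $V$, then

$$\mathbb P(\exists k:\ |Z_k|\ge x,\ V_k\le v)\le2\exp\Big(-\frac{x^2}{2(v+Bx)}\Big).$$

Apply it with (8). Take a union bound over active states, subintervals $I$, and integer upper bounds for $\Sigma_I=\sum_{k\in I}\sigma_k(s)$. Outside an event of probability $O(Nt'^3e^{-\Lambda})$,

$$\Big|\sum_{k\in I}\xi_k\Big|=O\Big(\sqrt{\nu\Lambda(\Sigma_I+\Lambda)}\Big)\le\frac{pw}2\Sigma_I+O(\Lambda\nu).$$

The first bound does not depend on the choice of unit. Since $\Sigma_I\le u+N^{-6}t$, and $\sigma_k(s)\ge p$ at selections, summing (7) proves (i) and (ii).

For (iii), go back to the last selection in a downward push, or to the start if there is none. Just after such a selection, the position is at most $O(\sqrt\nu)$ below that push's target. All later selections are upward, so (ii) applies. The upper bound is symmetric. ∎

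**Proof of Proposition 10.** Write $q_{k+1}=q_k+\alpha_k(\sigma_k(q_{\pi_k}-q_k)+z_k)$, where the $z_k$ are bounded martingale differences. Let $P_\pi$ be the transition matrix on pairs, and put $z_k'=(\gamma P_{\pi_k}-I)z_k$.

Fix a small constant $d>0$. There are at most $1/\sigma_{\min}$ pairs. Doob's inequality therefore gives a time $K$, polynomial in $1/\sigma_{\min}$, such that with probability at least $0.99$ all partial sums of $\alpha_kz_k$ and of $\alpha_kz_k'$ from $K$ onwards have norm at most $d$. By summation by parts, the process

$$U_K=0,\qquad U_{k+1}=(1-\alpha_k\sigma_k)U_k+\alpha_kz_k$$

then satisfies $\|U_k\|\le2d$, and likewise for $z'$.

Suppose that $\|q_*-q_{\pi_k}\|\le x$ from some time after $K$ onwards. The difference $q_k-U_k$ moves by convex combinations towards the targets $q_{\pi_k}\le q_*$. After a further learning-rate mass $O(1/\sigma_{\min})$,

$$q_*-x-3d\le q_k\le q_*+3d. \tag{12}$$

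If $\gamma<1/2$, then (12) shows that greedy actions lose at most $x+6d$ under $q_*$. So $x$ can be replaced by $\gamma(x+6d)/(1-\gamma)$.

If sampling is uniform, let $\mathcal T_\pi$ be the Bellman operator and put $X_k=\mathcal T_{\pi_k}q_k-q_k$. Greediness gives

$$X_{k+1}\ge\mathcal T_{\pi_k}q_{k+1}-q_{k+1}=(1-\alpha_k\sigma_{\min})X_k+\alpha_kz'_k,$$

where we take $\sigma_{\min}$ to be the common start probability. Hence $X_k\ge-3d$ after a mass $O(1/\sigma_{\min})$. Then $q_{\pi_k}\ge\mathcal T_{\pi_k}q_k-3d/(1-\gamma)$, and (12) allows $x$ to be replaced by $\gamma x+O(d)$.

In both cases $x$ contracts, up to an $O(d)$ term. For small $d$, a constant number of repetitions gives accuracy $\varepsilon$. Since $\omega<1$, the required mass accumulates in polynomially many steps. ∎

## References

D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

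Y. Chen. Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration: A certified counterexample. arXiv:2606.15978, 2026.

S. Delattre and N. Fournier. Markov decision processes: On the convergence of the Monte-Carlo first visit algorithm. arXiv:2501.08800, 2025.

E. Even-Dar and Y. Mansour. Learning rates for Q-learning. *Journal of Machine Learning Research*, 5, 2003.

D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.

P. Gács. Reliable computation with cellular automata. *Journal of Computer and System Sciences*, 32, 1986.

G. Li, Y. Wei, Y. Chi and Y. Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 201, 2023.

J. Liu. On the convergence of reinforcement learning with Monte Carlo Exploring Starts. *Automatica*, 129, 2021.

M. Melekopoglou and A. Condon. On the complexity of the policy improvement algorithm for Markov decision processes. *ORSA Journal on Computing*, 6, 1994.

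O. Oliviers and G. Vinnicombe. Convergence of Monte Carlo optimistic policy iteration: Beyond uniform state-action updates. arXiv:2606.10580, 2026a.

O. Oliviers and G. Vinnicombe. Exploring starts are not enough: Counterexamples and a fix for Monte Carlo Exploring Starts. arXiv:2606.15247, 2026b.

J. N. Tsitsiklis. On the convergence of optimistic policy iteration. *Journal of Machine Learning Research*, 3, 2002.

J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press, 1956.

C. Wang, S. Yuan, K. Shao and K. Ross. On the convergence of the Monte Carlo Exploring Starts algorithm for reinforcement learning. *International Conference on Learning Representations*, 2022.

Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36, 2011.
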